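# Pilot-Rescaled Penalties: A Sharp Threshold for Sign Recovery, with Asymptotic Optimality of the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive LASSO and the log-penalized estimator L-PASSO both add a penalty $\sum_j\psi(|\beta_j|/\tau_j)$ to least squares, with weights $\tau_j$ supplied by a pilot. We determine how much can be gained by changing the shape $\psi$. We assume Gaussian noise, a restricted isometry constant $\delta$, sparsity $s\to\infty$, and nonrandom weights that are at most $\bar\tau$ on irrelevant inputs. The task is to recover all signs when each relevant coefficient has size at least $b$, or at least $a$ if its weight is at least one. Put $\nu=\sigma\sqrt{2\log p/n}$ and $\Lambda=\log\{\nu/(b\bar\tau)\}$. When $\sigma\sqrt{\log s/n}\ll a\ll\nu\ll b$ and $\Lambda\to\infty$, the threshold is

$$ab=\frac{\delta}{1-\delta^2}\cdot\frac{\sigma^2\sqrt s\,\log p}{n\Lambda},$$

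with the exact constant. Below it, no nondecreasing shape fixed in advance succeeds uniformly, whichever coordinatewise minimizer is used. Above it, the global minimizers for a capped logarithm succeed. Every shape that succeeds near the threshold is close to a logarithm on a range of log-length $\Lambda$, and the LASSO, SCAD and MCP shapes miss the threshold by a factor of order at least $\Lambda$. We also give a well-conditioned example with a least-squares pilot in which the adaptive LASSO recovers the support, while the global minimizers of L-PASSO fail at every tuning value.

## 1. Introduction

The adaptive LASSO (Zou, 2006) divides each coefficient by a pilot weight before penalizing it, and it loses a relevant input whose weight is too small. Ghosh, Gupta and Ghosh (2026) showed that a logarithmic penalty, which they call L-PASSO, tolerates exponentially smaller weights. Both estimators minimize

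$$Q_\psi(\beta)=\frac1{2n}\|y-X\beta\|^2+\sum_{j=1}^p\psi\Big(\frac{|\beta_j|}{\tau_j}\Big)\tag{1}$$

for some shape $\psi$. So does any method that rescales the columns by the weights and then applies a common separable penalty. We ask whether some other shape improves on the logarithm.

Tolerance by itself has no limit, because the $\ell_0$ penalty ignores positive weights altogether. The question has content once the pilot is also required to help. We therefore fix two signal levels. An input with a large weight must be recovered at a level $a$ below the usual noise threshold $\nu$. An input with an arbitrary weight must be recovered at a level $b$ above it.

These requirements conflict. To keep weak inputs and reject noise, $\psi$ must rise by $\nu^2/2$ over $\Lambda$ units of the log scale. In (1), sensitivity to a weight is the same thing as shrinkage of the coefficient, so inputs with intermediate weights are shrunk by $\nu^2/(2\Lambda b)$ on average. A well-conditioned design can concentrate a multiple $\sqrt s$ of this shrinkage on one weak input. The best shape spreads its rise evenly on the log scale, and that shape is the logarithm.

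**Contributions.** Items 1 to 4 hold under Assumption 2.2, for the class of problems in Definition 2.3. Here $\Theta$ is the ratio of $ab$ to the threshold in the abstract.

1. *Lower bound (Section 3), the main result.* Uniform sign recovery with a nonrandom nondecreasing shape, concave or not, requires $\liminf\Theta\ge1$.
2. *Only the logarithm is optimal (Section 3).* For bounded $\Theta$, a successful shape is within $(\Theta-1+o(1))\nu^2/2$ of a specified logarithm on $[b,be^\Lambda]$. The LASSO, SCAD and MCP shapes require $\Theta\ge\Lambda/12$.
3. *Data-driven shapes (Section 4).* If $\limsup\Theta<1$ and $\Lambda=o(s)$, one explicit problem defeats all concave shapes simultaneously, although its pilot ranks every relevant input above every irrelevant one.
4. *Attainment (Section 5).* If $\liminf\Theta>1$, the global minimizers for a capped logarithm succeed, even when some relevant weights are zero. L-PASSO itself succeeds under a lower bound on the relevant weights.
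5. *A least-squares pilot (Section 6).* For each fixed weight exponent $\gamma>1$, there is a design on which global minimizers of L-PASSO need a polynomially stronger signal than the adaptive LASSO.

**Relation to folded concave theory.** Without weights, penalties that become flat, such as SCAD (Fan and Li, 2001) and MCP (C.-H. Zhang, 2010), recover signals of order $\nu$ under sparse eigenvalue conditions; see Zhang and Zhang (2012). Loh and Wainwright (2017) showed that flatness removes the need for incoherence, and noted that the log penalty is not flat. Our results show that the ranking reverses when the penalty must exploit pilot weights through rescaling.

**Closely related work.** Van de Geer, Bühlmann and Zhou (2011) showed that a factor $\sqrt s$ in the weighted irrepresentable condition of the adaptive LASSO is tight. We borrow their device of one column correlated with a combination of the relevant ones. Zhang, Wainwright and Jordan (2017) proved lower bounds for all separable penalties. Those concern prediction error, and for nonconvex penalties they apply to badly chosen local minimizers. Ours concern signs on well-conditioned designs and include global minimizers. Weighing the gain from good side information against the loss from bad side information is familiar from weighted testing (Genovese, Roeder and Wasserman, 2006) and algorithms with predictions (Lykouris and Vassilvitskii, 2018).

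**General notation.** The model is $y=X\beta^*+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I)$. The support of $\beta^*$ is $S$, and $N=S^c$. We write $\widehat\Sigma=X^\top X/n$, $z=X^\top\varepsilon/n$, $\sigma_n=\sigma/\sqrt n$ and $\nu=\sigma_n\sqrt{2\log p}$. The least-squares term in (1) is $L_n$, and $x\ll x'$ means $x/x'\to0$. A vector has *correct signs* if its sign vector equals that of $\beta^*$, with $\operatorname{sign}(0)=0$.

## 2. The estimators and their structure

**Definition 2.1** (Shapes)**.** A *shape* is a nondecreasing, lower semicontinuous function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Tuning parameters are absorbed into $\psi$. If $\tau_j=0$, the $j$th penalty in (1) is $0$ at zero and $\psi(\infty)=\sup\psi$ elsewhere.

A *coordinatewise minimizer* $\widehat\beta$ minimizes $Q_\psi$ along every coordinate line. Global minimizers are examples, as are fixed points of coordinate descent with exact updates. Put

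$$g=X^\top(y-X\widehat\beta)/n,\qquad v_j=\widehat\beta_j+g_j .$$

When $\widehat\Sigma_{jj}=1$, the condition is that $\widehat\beta_j$ minimizes $\frac12(t-v_j)^2+\psi(|t|/\tau_j)$ over $t$.

**Assumption 2.2.** The constants $\sigma>0$ and $\delta\in(0,1)$ are fixed. The integers $s\le q\le p$ and the positive numbers $a,b,\bar\tau$ depend on $n$, with

$$1\ll s\ll q\ll\frac n{\log p},\qquad \sigma_n\sqrt{\log s}\ll a\ll\nu\ll b,\qquad \Lambda=\log\frac{\nu}{b\bar\tau}\to\infty .$$

This implies $\log s=o(\log p)$ and $\bar\tau\to0$. Define

$$\kappa=\frac{\delta}{1-\delta^2},\qquad \Theta=\frac{2ab\Lambda}{\kappa\sqrt s\,\nu^2},\qquad \mathcal A=\{(v,\tau):v\ge b,\ \tau\ge0\}\cup\{(v,\tau):v\ge a,\ \tau\ge1\},$$

and let $\mathcal A_+$ be the part of $\mathcal A$ with $\tau>0$.

**Definition 2.3** (Problems)**.** The class $\mathcal P$ consists of the nonrandom triples $(X,\beta^*,\tau)$ such that

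- $\widehat\Sigma$ has unit diagonal, and the eigenvalues of $\widehat\Sigma_{TT}$ lie in $[1-\delta,1+\delta]$ whenever $|T|\le q$;
- $|S|\le s$, and $(|\beta_j^*|,\tau_j)\in\mathcal A$ for $j\in S$;
- $0\le\tau_k\le\bar\tau$ for $k\in N$.

A sequence of nonrandom shapes is *consistent* if, with probability tending to one uniformly over $\mathcal P$, some coordinatewise minimizer of $Q_\psi$ has correct signs.

This notion of consistency lets an oracle choose among the minimizers, which strengthens the lower bound. A pilot computed from independent data is covered by conditioning on it.

For $v,\tau>0$ let

$$M_\tau(v)=\min_t\big\{\tfrac12(t-v)^2+\psi(|t|/\tau)\big\}.$$

The minimizers form a nonempty compact subset of $[0,v]$. Let $d_\tau(v)$, the *shrinkage*, be $v$ minus the largest one. The next lemma collects standard envelope facts (see, e.g., Milgrom and Segal, 2002). Part (c) is where rescaling enters.

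**Lemma 2.4** (Sensitivity to the weight forces shrinkage)**.** *For every shape:*

*(a) If $0<v'\le v$ and $t'$ is a minimizer at $v'$, then $v'-t'\ge d_\tau(v)-(v-v')$.*

*(b) $M_1(v_2)-M_1(v_1)=\int_{v_1}^{v_2}d_1(v)\,dv$ for $0<v_1<v_2$.*

*(c) $M_{e^{-\theta_2}}(v)-M_{e^{-\theta_1}}(v)\le v\int_{\theta_1}^{\theta_2}d_{e^{-\theta}}(v)\,d\theta$ for $\theta_1<\theta_2$.*

*(d) $\min\{\psi(v/(2\tau)),\,v^2/8\}\le M_\tau(v)\le\min\{\psi(v/\tau),\,v^2/2\}$.*

*Proof.* (a) Let $t$ be the largest minimizer at $v$. Adding the two optimality inequalities gives $(v-v')(t-t')\ge0$. Hence $t'\le t$ if $v'<v$, and the same holds by definition if $v'=v$.

(b), (c) Write $M_{e^{-\theta}}(v)=\min_{u\ge0}\{\frac12(e^{-\theta}u-v)^2+\psi(u)\}$. The minimizing $u$ are locally bounded, so this function is locally Lipschitz in $(v,\theta)$. Freezing $u$ at the largest minimizer gives a smooth majorant that touches it. With $t=e^{-\theta}u$, the partial derivatives, where they exist, are therefore $v-t$ in $v$ and $t(v-t)\le v(v-t)$ in $\theta$. Integrate.

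(d) For the upper bound take $t=v$ and $t=0$. For the lower bound separate $t\ge v/2$ from $t<v/2$. □

## 3. A lower bound for every shape

Assumption 2.2 is in force in Sections 3 to 5, and $n$ is large. Put

$$m=s-1,\qquad G=\frac{a\sqrt m}{\kappa},\qquad\text{so that}\qquad \frac{bG}m=(1+o(1))\,\frac{\Theta\nu^2}{2\Lambda}.\tag{2}$$

**The design.** Let $S=\{1,\dots,s\}$ and $w=m^{-1/2}(1,\dots,1,0)^\top\in\mathbb R^s$. Support $X_S$ on the first $s$ rows, with

$$\widehat\Sigma_{SS}=I-\delta(e_sw^\top+we_s^\top),\qquad \widehat\Sigma_{SS}^{-1}=I+\delta\kappa(e_se_s^\top+ww^\top)+\kappa(e_sw^\top+we_s^\top).$$

The eigenvalues of $\widehat\Sigma_{SS}$ are $1$ and $1\pm\delta$, and its inverse has nonnegative entries.

Support $X_N$ on the remaining rows. For each $\mu\in(0,1)$, an $n'\times p'$ matrix with entries $\pm n'^{-1/2}$ and restricted isometry constant at most $\mu$ at order $q$ exists once $q\log p'/n'$ is small enough (Baraniuk et al., 2008). So we may take $X_N$ with normalized columns and restricted isometry constant $\mu_n\to0$. The resulting $X$ satisfies Definition 2.3, and $z_1,\dots,z_m$ are independent $N(0,\sigma_n^2)$.

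A *test problem* has this design, $(\beta_s^*,\tau_s)=(a,1)$, $\tau_k=\bar\tau$ on $N$, and arbitrary pairs $(\beta_j^*,\tau_j)\in\mathcal A_+$ for $j\le m$. Every test problem lies in $\mathcal P$.

Let $\xi=\widehat\Sigma_{SS}^{-1}z_S$. For a sequence $\omega_n\to0$ decreasing slowly enough, the event

$$\mathcal E=\Big\{\|z_S\|_\infty\vee\|\xi\|_\infty\le\omega_na,\quad|\xi_s|\le\sqrt m\,\sigma_n,\quad\max_{k\in N}z_k\ge(1-\omega_n/2)\nu\Big\}$$

has probability tending to one. The first two requirements follow from Gaussian tail bounds. For the third, the correlations within $z_N$ are at most $\mu_n$, and Slepian's inequality bounds the maximum below by that of $p-s$ equicorrelated Gaussians, which is $(1-o_p(1))\nu$.

**Lemma 3.1** (Consequences of correct signs)**.** *On $\mathcal E$, for every test problem and every shape, a coordinatewise minimizer with correct signs satisfies:*

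*(a) $g_j\ge0$ and $0<\widehat\beta_j\le\beta_j^*+\omega_na$ for $j\in S$, and $\sum_{j\le m}g_j\le(1+\omega_n)G$.*

*(b) $v_j=\beta_j^*+z_j+c$ for all $j\le m$, with a common $c$ satisfying $|c|\le a/\sqrt m$ and $c\le\sigma_n$.*

*Moreover, if such a minimizer exists, then*

$$\psi(be^\Lambda)\ge(1-\omega_n)\,\nu^2/2.\tag{3}$$

*Proof.* (a) Since $\widehat\beta_j>0$ and $\psi$ is nondecreasing, $v_j\ge\widehat\beta_j$, that is, $g_j\ge0$. Since $\widehat\beta_N=0$,

$$\widehat\beta_S=\beta_S^*+\xi-\widehat\Sigma_{SS}^{-1}g_S\le\beta_S^*+\xi$$

componentwise. The last coordinate gives $0<\widehat\beta_s\le a+\xi_s-\kappa m^{-1/2}\sum_{j\le m}g_j$.

(b) For $j\le m$, $g_j=z_j-(\widehat\beta_j-\beta_j^*)+c$ with $c=\delta(\widehat\beta_s-a)/\sqrt m$, and $-a<\widehat\beta_s-a\le\xi_s$.

For (3), each $k\in N$ has $v_k=z_k$. Comparing $t=0$ with $t=\nu$ gives $\psi(\nu/\bar\tau)\ge\nu z_k-\nu^2/2$, and $\nu/\bar\tau=be^\Lambda$. □

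Part (a) limits the total shrinkage. We now turn it into a bound on average shrinkage. This takes some care, because a nonconcave shape may concentrate its shrinkage on small sets. Let $\bar d(v,\tau)$ equal $d_\tau(v)$ on $\mathcal A_+$ and zero elsewhere.

**Lemma 3.2** (Average shrinkage)**.** *Let $\psi$ be consistent. Let $(B,T)$ be a random element of $\mathcal A_+$ whose law may depend on $n$, and let $Z\sim N(0,\sigma_n^2)$ be independent of it. Then*

$$\inf_{|c|\le a/\sqrt m}\mathbb E\,\bar d(B+Z+c,\,T)\le(1+o(1))\,G/m .$$

*Proof.* *A crude bound.* We first show that $\sup\bar d=o(G)$. Otherwise there are $\alpha>0$ and, along a subsequence, pairs $(v,\tau)\in\mathcal A_+$ with $d_\tau(v)\ge\alpha G$. Give this pair to every input $j\le m$. With probability tending to one, at least $m/10$ of these inputs have $z_j\in[-2\sigma_n,-\sigma_n]$. At a minimizer with correct signs, Lemma 3.1(b) puts their $v_j$ in $[v-2\sigma_n-a/\sqrt m,\,v]$. Lemma 2.4(a) then gives $g_j\ge\alpha G/2$, because $\sigma_n+a/\sqrt m=o(G)$. Hence $\sum_{j\le m}g_j\ge m\alpha G/20$, contradicting Lemma 3.1(a).

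*A random test problem.* Suppose that the infimum is at least $(1+4\alpha)G/m$ along a subsequence, for some $\alpha>0$. Draw the pairs $(\beta_j^*,\tau_j)$, $j\le m$, as independent copies of $(B,T)$, independently of $\varepsilon$. Consistency is uniform, so a minimizer with correct signs still exists with probability tending to one.

Take a grid in $[-a/\sqrt m,a/\sqrt m]$ that contains the endpoints and has mesh at most $\alpha G/m=\alpha a/(\kappa\sqrt m)$. Its size can be kept bounded. For a grid point $c'$, the variables

$$Y_j(c')=\bar d(\beta_j^*+z_j+c',\tau_j),\qquad j\le m,$$

are independent, identically distributed, nonnegative and bounded by $o(G)$. Their sum has mean $\mu\ge(1+4\alpha)G$ and variance at most $o(G)\mu=o(\mu^2)$. By Chebyshev's inequality, with probability tending to one, $\sum_jY_j(c')\ge(1+3\alpha)G$ at every grid point.

*Conclusion.* Let $c'$ be the least grid point with $c'\ge c$, where $c$ is from Lemma 3.1(b). Then $g_j\ge Y_j(c')-\alpha G/m$. This follows from Lemma 2.4(a) if $Y_j(c')>0$, and from $g_j\ge0$ otherwise. So $\sum_{j\le m}g_j\ge(1+2\alpha)G$, again contradicting Lemma 3.1(a). □

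**Proposition 3.3** (Slope on the log scale)**.** *If $\psi$ is consistent, then, uniformly over $0<u_1\le u_2$,*

$$\min\{\psi(u_2),\,b^2/8\}\le\psi(u_1)+(1+o(1))\,\frac{\Theta\nu^2}{2\Lambda}\,\log\frac{4u_2}{u_1}.\tag{4}$$

*Moreover,*

$$\min\{\psi(b),\,b^2/2\}\le2a^2+(3+o(1))\,\frac{\Theta\nu^2}{2\Lambda}.\tag{5}$$

*Proof.* For (4), let $\theta_1=\log\{u_1/(2b)\}$ and $\theta_2=\log(2u_2/b)$. Take $B=b+\nu$ and $T=e^{-\theta}$, with $\theta$ uniform on $[\theta_1,\theta_2]$. The event $|Z|\le\nu/2$ has probability tending to one. On it, $v=B+Z+c$ lies in $[b,b+2\nu]\subseteq[b,2b]$ for all $|c|\le a/\sqrt m$, and Lemma 2.4(c),(d) gives

$$(b+2\nu)\int_{\theta_1}^{\theta_2}d_{e^{-\theta}}(v)\,d\theta\ge\min\{\psi(u_2),b^2/8\}-\psi(u_1).$$

Since $\theta_2-\theta_1=\log(4u_2/u_1)$, Lemma 3.2 and (2) give (4). The bound is uniform because the lemma holds for every sequence of laws.

For (5), take $T=1$ and $B$ uniform on $[a,3b]$. On $[2a,2b]$ the density of $B+Z+c$ is at least $\mathbb P(|Z+c|\le a)/(3b)=(1-o(1))/(3b)$. Lemma 3.2 yields $\int_{2a}^{2b}d_1(v)\,dv\le(3+o(1))bG/m$. By Lemma 2.4(b),(d),

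$$\min\{\psi(b),b^2/2\}\le M_1(2b)\le2a^2+\int_{2a}^{2b}d_1(v)\,dv .$$

Now apply (2). □

**Theorem 3.4** (Lower bound and uniqueness of the optimal shape)**.** *Under Assumption 2.2, let $\psi$ be a consistent sequence of nonrandom shapes.*

*(a) $\liminf\Theta\ge1$.*

*(b) If $\Theta$ is bounded, then*

$$\sup_{b\le u\le be^\Lambda}\Big|\psi(u)-\frac{\nu^2}{2\Lambda}\log\frac ub\Big|\le(\Theta-1+o(1))\,\frac{\nu^2}2 .$$

*Proof.* For (a) it suffices to consider subsequences on which $\Theta$ is bounded. Then (5) gives $\psi(b)=o(\nu^2)$, because $a\ll\nu\ll b$ and $\Lambda\to\infty$. Inequality (3) also holds, since it is a nonrandom statement implied by an event of positive probability.

Let $x\in[0,1]$. Apply (4) with $(u_1,u_2)=(b,be^{x\Lambda})$, and then with $(be^{x\Lambda},be^\Lambda)$. Using $b\gg\nu$ and (3), we obtain, uniformly in $x$,

$$1-\Theta(1-x)-o(1)\le\frac{\psi(be^{x\Lambda})}{\nu^2/2}\le\Theta x+o(1).\tag{6}$$

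Taking $x=1$ gives (a). Subtracting $x$ gives (b). □

**Corollary 3.5** (The usual shapes lose a factor $\Lambda$)**.** *Under Assumption 2.2, suppose that $\psi$ is consistent and that, for some $\lambda=\lambda_n>0$,*

$$\min\{\lambda u/2,\,\psi(\infty)\}\le\psi(u)\le\lambda u\qquad(u\ge0).$$

*This condition holds for the LASSO, SCAD, MCP and capped-$\ell_1$ shapes with any parameters. Then $\Theta\ge\Lambda/12$ for large $n$.*

*Proof.* Let $u_1=\nu^2/(8\lambda)$ and $u_2=4u_1$. Then $\psi(u_1)\le\nu^2/8$, and $\psi(u_2)\ge\nu^2/4$ by (3). So (4) gives $\Theta\ge(1-o(1))\Lambda/(4\log16)$, and $4\log16<12$. □

## 4. Shapes chosen from the data

Theorem 3.4 does not cover tuning by cross-validation or BIC. For concave shapes, a single problem rules out every such choice.

Let $m_1=\lceil m/\sqrt\Lambda\rceil$, $m_2=m-m_1$ and $h=\Lambda/m_2$. The *ladder problem* is the test problem with

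$$(\beta_j^*,\tau_j)=(b,\,e^{-(j-1)h})\quad(j\le m_2),\qquad(\beta_j^*,\tau_j)=(a,1)\quad(m_2<j\le m).$$

Every relevant weight is at least $e^{-\Lambda}\gg\bar\tau$, so the pilot separates $S$ from $N$.

**Theorem 4.1** (One problem defeats all concave shapes)**.** *Under Assumption 2.2, let $\Lambda=o(s)$ and $\limsup\Theta<1$. In the ladder problem, with probability tending to one, there is no concave shape for which $Q_\psi$ has a coordinatewise minimizer with correct signs.*

*Proof.* Work on $\mathcal E$, and suppose that such $\psi$ and $\widehat\beta$ exist. No error term below depends on $\psi$.

*Slopes.* For $j\in S$, the left derivative of the scalar objective at $\widehat\beta_j>0$ is nonpositive. Thus $\psi'_-(\widehat\beta_j/\tau_j)\le\tau_jg_j$, and concavity gives

$$\psi(u')-\psi(u)\le\tau_jg_j\,(u'-u)\qquad\text{whenever }\widehat\beta_j/\tau_j\le u\le u'.\tag{7}$$

Put $b'=b+a$. By Lemma 3.1(a), $\widehat\beta_j\le b'$ for all $j$.

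*The bottom of the ladder.* Some $j\in(m_2,m]$ has $g_j\le2G/m_1$. Comparison with zero gives $\psi(\widehat\beta_j)\le v_j^2/2\le2a^2$ for this input. By (7) and (2),

$$\psi(b')\le2a^2+2b'G/m_1=2a^2+O(\nu^2/\sqrt\Lambda)=o(\nu^2).$$

*The rungs.* For $j\le m_2$, (7) gives $\psi(b'e^{jh})-\psi(b'e^{(j-1)h})\le b'(e^h-1)g_j$. Since $h\to0$ and $m_2\sim m$, summing and using Lemma 3.1(a) gives

$$\psi(b'e^\Lambda)-\psi(b')\le(1+o(1))\,b\Lambda G/m=(\Theta+o(1))\,\nu^2/2 .$$

Hence $\psi(be^\Lambda)\le(\Theta+o(1))\nu^2/2$, which contradicts (3). □

## 5. The logarithm attains the bound

For fixed $\eta\in(0,1)$ define

$$\psi_L(u)=\zeta\min\{\log(1+u/b),\,L\},\qquad\zeta=\frac{(1+\eta)\nu^2}{2\Lambda}.$$

The choice $L=\infty$ is two-stage L-PASSO with scales $b\tau_j$. The choice $L=\Lambda$ caps it, in the manner of the capped-$\ell_1$ penalty of T. Zhang (2010).

**Theorem 5.1** (Attainment)**.** *Under Assumption 2.2, let $\liminf\Theta>1+\eta$.*

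*(a) For $\psi=\psi_\Lambda$, global minimizers exist. With probability tending to one uniformly over $\mathcal P$, all of them have correct signs.*

*(b) For $\psi=\psi_\infty$ and each fixed $C\ge1$, the same holds over the subclass $\mathcal P_C$ on which $|\beta_j^*|\le b\tau_je^{C\Lambda}$ for all $j\in S$.*

*Proof.* Steps 1 and 2 sharpen the counting argument in Theorem 7.4 of Ghosh, Gupta and Ghosh (2026). Gap arguments like Step 1 also appear in Pan and Zhang (2015).

Write $P_j$ for the $j$th penalty. It is $(\zeta/b)$-Lipschitz if $\tau_j\ge1$. For any weight, its slope at $t\ne0$ is at most $\zeta/|t|$ in absolute value.

*Existence.* In (b) the objective is lower semicontinuous and coercive. In (a) it is the minimum, over sets $T$, of the objectives that charge the constant $\zeta\Lambda$ for each $j\in T$ and the uncapped penalty elsewhere. After minimizing over $\beta_T$ by least squares, each of these is lower semicontinuous and coercive.

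*Events.* Let $\beta^\circ$ be the least-squares fit on $S$, let $r=y-X\beta^\circ$, and let $\Pi_T$ project onto the span of $X_T$. The coordinates of $\beta^\circ-\beta^*$ have variance at most $\sigma_n^2/(1-\delta)$, so $\|\beta^\circ-\beta^*\|_\infty=o(a)$ with probability tending to one.

For $K\subseteq N$ with $|K|=l\ge1$, $\|\Pi_{S\cup K}r\|^2/\sigma^2$ is chi-squared with at most $l$ degrees of freedom. It exceeds $l+2\sqrt{lx}+2x$ with probability at most $e^{-x}$ (Laurent and Massart, 2000). Take $x=(1+\eta/8)\,l\log p$ and sum over the at most $p^l$ sets of each size. With probability tending to one,

$$\|\Pi_{S\cup K}r\|/\sqrt n\le h_l:=\nu\sqrt{(1+\eta/4)\,l}\qquad\text{for all }K\subseteq N,$$

the case $l=0$ being trivial. We work on these events. There $P_j(\beta_j^\circ)\le H$ for all $j\in S$, where $H=\zeta\Lambda$ in (a) and $H=\zeta(C\Lambda+\log3)$ in (b). In both cases $H=O(\nu^2)$. Let $\widehat\beta$ be a global minimizer.

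*Step 1: the price of an irrelevant input.* Let $k\in N$ and $t=|\widehat\beta_k|>0$. If $P_k(t)<\zeta\Lambda$, the penalty is smooth near $t$, and the second-order condition gives $b\tau_k+t\ge\sqrt\zeta$. Since $b\tau_k\le\nu e^{-\Lambda}$ and $\sqrt\zeta\ge\nu/\sqrt{2\Lambda}$, in all cases

$$P_k(t)\ge\zeta\big(\Lambda-\tfrac12\log(2\Lambda)\big)\ge(1+3\eta/4)\,\nu^2/2 .$$

*Step 2: counting.* Let $l$ be the number of nonzero coordinates of $\widehat\beta_N$. Put $\Delta=\widehat\beta-\beta^\circ$ and $D=\|X\Delta\|/\sqrt n$. Then $L_n(\widehat\beta)-L_n(\beta^\circ)\ge D^2/2-h_lD$, so optimality against $\beta^\circ$ gives

$$\tfrac12D^2-h_lD+l(1+3\eta/4)\frac{\nu^2}2\le W:=\sum_{j\in S}\big[P_j(\beta_j^\circ)-P_j(\widehat\beta_j)\big].\tag{8}$$

The left side is at least $l\eta\nu^2/4$, and $W\le sH$. Hence $l=O(s)$ and $s+l\le q$, so $\|\Delta\|^2\le D^2/(1-\delta)$.

*Step 3: localization.* If $\tau_j\ge1$, the $j$th term of $W$ is at most $\zeta|\Delta_j|/b$. Otherwise $|\beta_j^\circ|\ge3b/4$. In that case the term is at most $2\zeta|\Delta_j|/b$ when $|\Delta_j|\le b/4$, and at most $H\le16H\Delta_j^2/b^2$ when $|\Delta_j|>b/4$. By the definitions of $\zeta$ and $\Theta$,

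$$\kappa\sqrt s\,\zeta/b=(1+\eta)\,a/\Theta\le a.\tag{9}$$

Since $H=o(b^2)$, it follows that $W\le C_1aD+o(1)D^2$, with $C_1$ depending only on $\delta$. So (8) becomes

$$\big(\tfrac12-o(1)\big)D^2-(h_l+C_1a)D+l(1+3\eta/4)\,\nu^2/2\le0 .$$

This requires $(h_l+C_1a)^2\ge(1-o(1))\,l(1+3\eta/4)\nu^2$, which fails for every $l\ge1$ because $a\ll\nu$. Thus $l=0$, and then $\|\Delta\|=O(a)$.

*Step 4: signs.* Every $j\in S$ with $\tau_j<1$ now has $|\widehat\beta_j|\ge(1-o(1))b$. The first-order conditions and the slope bounds give $\|g_S\|_\infty\le(1+o(1))\zeta/b$. Also $\Delta_S=-\widehat\Sigma_{SS}^{-1}g_S$.

The eigenvalues of $\widehat\Sigma_{SS}^{-1}$ lie within $\kappa$ of $(1-\delta^2)^{-1}$. Hence $\widehat\Sigma_{SS}^{-1}-(1-\delta^2)^{-1}I$ has operator norm at most $\kappa$. Using $s\to\infty$ and (9),

$$\|\Delta\|_\infty\le\frac{\|g_S\|_\infty}{1-\delta^2}+\kappa\|g_S\|_2\le(1+o(1))\,\frac{(1+\eta)\,a}\Theta .$$

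Therefore $\|\widehat\beta-\beta^*\|_\infty<a$ for large $n$, and all signs are correct. □

The ladder problem lies in $\mathcal P_1$. So when $\Lambda=o(s)$, Theorems 4.1 and 5.1(b) show that uncapped L-PASSO has the best constant on $\mathcal P_C$ among all concave shapes, including data-driven ones.

The threshold is a property of rescaling. It disappears if the pilot sets the height of the penalty instead, as in weighted model selection (Barron, Birgé and Massart, 1999).

**Proposition 5.2** (Leaving the rescaled class)**.** *Under Assumption 2.2, with no condition on $\Theta$, consider the objective*

$$L_n(\beta)+\tfrac12(1+\eta)\nu^2\,\big|\{j:\tau_j<1,\ \beta_j\ne0\}\big| .$$

*With probability tending to one uniformly over $\mathcal P$, its only global minimizer is $\beta^\circ$, which has correct signs.*

*Proof.* Follow the proof of Theorem 5.1 with $H=(1+\eta)\nu^2/2$. Step 1 is immediate and Step 2 is unchanged. In Step 3, $W\le16H\|\Delta\|^2/b^2$, with no linear term. Hence $l=0$ and $D=0$. □

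**Example 5.3** (Orders of magnitude)**.** Let $\log p\sim n^{1/4}$, $s\sim\sqrt n$, $q\sim n^{2/3}$, $\bar\tau=1/n$ and $a=\nu/\log n$. The threshold for rescaled penalties is $b\sim\frac23\kappa n^{1/4}\nu$. Rescaled SCAD and MCP need $b\ge\kappa n^{1/4}\nu\log n/24$. The estimator of Proposition 5.2 needs only $b\gg\nu$.

## 6. An example with a least-squares pilot

The same accumulation of shrinkage occurs with an ordinary pilot computed from the same data, and with no weak inputs.

Let $\sigma=1$, $p=\lfloor n/2\rfloor$, $s=\lfloor\sqrt n\rfloor$ and $S=\{1,\dots,s\}$, with $\beta_j^*=b$ on $S$. Let $w\in\mathbb R^p$ equal $s^{-1/2}$ on $S$ and zero elsewhere, and take

$$\widehat\Sigma=I+\delta(e_{s+1}w^\top+we_{s+1}^\top),$$

whose eigenvalues are $1$ and $1\pm\delta$. The pilot is the least-squares estimator $\tilde\beta=\beta^*+\xi$, where now $\xi=\widehat\Sigma^{-1}z$. The weights are $\tau_j=|\tilde\beta_j|^\gamma$.

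**Proposition 6.1** (The adaptive LASSO can beat L-PASSO)**.** *Fix $\delta\in(0,1)$ and $\gamma>1$, and let*

$$s^{1/(2\gamma)}\nu\ll b\ll\sqrt s\,\nu/\log n .$$

*With probability tending to one:*

*(a) The adaptive LASSO, $\psi(u)=\zeta u$ with $\zeta=(b\nu)^{(\gamma+1)/2}$, has correct signs.*

*(b) For no $\zeta>0$ does L-PASSO, $\psi(u)=\zeta\log(1+u)$, have a coordinatewise minimizer with support $S$.*

*Proof.* With probability tending to one, all of the following hold:

- $\|z\|_\infty$ and $\|\xi\|_\infty$ are $O(\nu)$, and $|z_{s+1}-\delta w^\top z|\le\nu$;
- $|\xi_{s+1}|\ge1/n$;
- some $k_0>s+1$ has $|z_{k_0}|\ge3\nu/4$.

Since $\nu\ll b\to0$, we then have $\tau_j=(1+o(1))b^\gamma=o(b)$ on $S$, and $\tau_k=O(\nu^\gamma)$ on $N$. At any vector supported on $S$,

$$v_j=b+z_j\ \ (j\in S),\qquad g_k=z_k=\xi_k\ \ (k>s+1),\qquad g_{s+1}=z_{s+1}-\delta w^\top z+\delta w^\top g .$$

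(a) Put $\check\beta_j=b+z_j-\zeta/\tau_j$ on $S$ and $\check\beta_N=0$. The entries on $S$ are positive, since $\zeta/b^\gamma=o(b)$, and they satisfy $g_j=\zeta/\tau_j$. For $k\in N$,

$$\frac{\tau_k|g_k|}\zeta=O\Big((\nu/b)^{(\gamma+1)/2}+\sqrt s\,(\nu/b)^\gamma\Big)=o(1).$$

So $\check\beta$ satisfies the optimality conditions of a strictly convex problem.

(b) Suppose that such a minimizer exists. For $j\in S$, $0<\widehat\beta_j\le b+z_j$, so $g_j=\zeta/(\tau_j+\widehat\beta_j)\ge\zeta/(2b)$. Hence $g_{s+1}\ge\delta\sqrt s\,\zeta/(2b)-\nu$.

For $k\in\{s+1,k_0\}$ we have $\tau_k\ge n^{-\gamma}$. Comparing $0$ with $\pm\nu$ in coordinate $k$ gives

$$\zeta\gamma\log n\ge\zeta\log(1+\nu/\tau_k)\ge\nu|g_k|-\nu^2/2 .$$

The choice $k=k_0$ yields $\nu^2\le4\zeta\gamma\log n$. The choice $k=s+1$ then yields

$$\frac{\delta\sqrt s\,\zeta\nu}{2b}\le\zeta\gamma\log n+\frac{3\nu^2}2\le7\zeta\gamma\log n .$$

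Cancelling $\zeta$ contradicts $b\ll\sqrt s\,\nu/\log n$. □

*Remark* 6.2. With $\gamma=2$, the adaptive LASSO succeeds here at signals just above the order $s^{1/4}\nu$, while L-PASSO fails up to the order $\sqrt s\,\nu/\log n$. Conditions (G1) and (G2) in Theorem 7.4 of Ghosh, Gupta and Ghosh (2026) require, in their notation, a signal of order at least $\nu(s\underline L/\Lambda_N)^{1/2}$. In this example that is of order at least $\sqrt s\,\nu$. The power of $s$ in their signal condition therefore cannot be lowered.

## 7. Discussion

**Relation to other estimators.** Ghosh, Gupta and Ghosh (2026) ask for a penalty that has both the unbiasedness of MCP and the robustness of L-PASSO. The capped logarithm is flat for large coefficients and tolerates zero weights, so it is one answer. Inequality (6) shows what further flatness costs. If a consistent shape is constant beyond $be^{x\Lambda}$ for a fixed $x\in(0,1)$, then (3) and (6) force $\liminf\Theta\ge1/x$. On the class $\mathcal P$, improving on the logarithm requires changing how the pilot enters the objective, as in Proposition 5.2.

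**Limitations.** The threshold is asymptotic and worst-case over designs, and it concerns signs. We have not determined the threshold for the support alone, or for pilots that give large weights to some irrelevant inputs. The lower bounds apply to coordinatewise minimizers, and they do not exclude other local minimizers or later thresholding and refitting. Data-driven shapes are covered only when concave. The upper bounds concern global minimizers, use tuning that depends on $\sigma$, $b$ and $\bar\tau$, and carry no computational guarantee.
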